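# An approximation scheme for the multiple knapsack problem in single-exponential time and polynomial space

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multiple knapsack problem (MKP) we have $n$ items with sizes and profits and $m$ bins with arbitrary capacities, and we look for a most profitable set of items that fits into the bins. Jansen obtained a $(1-\epsilon)$-approximation in time $2^{O(\log(1/\epsilon)/\epsilon^5)}\cdot poly(n)+O(m)$, and later in time $2^{O(\log^4(1/\epsilon)/\epsilon)}+poly(n)$.

We give a deterministic approximation scheme that runs in time $2^{O(1/\epsilon)}+O(n+m)$ on a word RAM and needs only space polynomial in $n$, $m$ and $1/\epsilon$. For instances with $m=o\big(1/\sqrt{\epsilon\log(1/\epsilon)}\big)$ bins we give a second scheme, with exponential space, whose running time is $2^{(1+o(1))/\epsilon}$ times a polynomial in the input length.

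## 1 Introduction

The multiple knapsack problem (MKP) extends the knapsack problem to several bins. An instance $I=(A,B)$ consists of a set $A$ of $n$ items and a set $B$ of $m$ bins. An item $a$ comes with positive integers $size(a)$ and $profit(a)$, and a bin $b$ with a capacity $c(b)$. A *packing* assigns some of the items to bins so that no capacity is exceeded. We write $OPT$ for the largest profit of a packing. The problem contains bin packing, and it models the choice of jobs for machines with limited availability. See [19] for background.

An efficient polynomial-time approximation scheme (EPTAS) finds a packing of profit at least $(1-\epsilon)OPT$ in time $f(1/\epsilon)\,poly(|I|)$. We consider three resources of such a scheme: the function $f$, the dependence on the input length, and the memory. We use the word RAM with multiplication, where $n+m$, $\lceil1/\epsilon\rceil$ and each input number fit into a word. We assume $\epsilon\le1/2$.

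**Results.** Polynomial-time approximation schemes for MKP are due to Kellerer [18] for equal capacities and to Chekuri and Khanna [4] in general. Jansen [14] found the first EPTAS, with running time $2^{O(\log(1/\epsilon)/\epsilon^5)}poly(n)+O(m)$. He then reduced this to $2^{O(\log^4(1/\epsilon)/\epsilon)}+poly(n)$ [15], which is the best published bound that we know (see also [5]). Our main result is the following.

**Theorem 1.1** *There is a deterministic algorithm that computes a packing of profit at least $(1-\epsilon)OPT$ for every MKP instance in time $2^{O(1/\epsilon)}+O(n+m)$ and space $poly(n,m,1/\epsilon)$.*

The constant in the exponent is large. With few bins and exponential space, it can be reduced to $1+o(1)$.

**Theorem 1.2** *For instances with $m\le1/\epsilon$ bins, a packing of profit at least $(1-\epsilon)OPT$ can be computed deterministically in time*
$$2^{\,1/\epsilon\,+\,O(\epsilon^{-1/2}\log^2(1/\epsilon)\,+\,m^2\log(1/\epsilon))}\cdot poly(|I|).$$
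*This is $2^{(1+o(1))/\epsilon}poly(|I|)$ if $m=o\big(1/\sqrt{\epsilon\log(1/\epsilon)}\big)$.*

With unit profits and $\epsilon=1/(n+1)$, an approximation scheme decides exactly whether all items fit. Hence a running time $2^{o(1/\epsilon)}poly(|I|)$, even for two bins, would solve subset sum in time $2^{o(n)}poly(|I|)$. The exponential time hypothesis excludes this [16]. Recent manuscripts report that the hypothesis is false [1, 23], so we claim no lower bound, but we know of no such algorithm for subset sum. Similarly, a base below 2 in Theorem 1.2 would give a base below 2 for exact bin packing with the same number of bins. Such a base is known for constantly many bins [22] and is listed as open for general bin packing in [6].

**Techniques.** The usual way to avoid enumerating assignments is a dynamic program over vectors of item counts, which stores an exponentially large table. Savitch's recursion [26] removes the table but multiplies the exponent by the recursion depth. Such a factor appears in the polynomial-space algorithm for integer programs of Rohwedder and Węgrzycki [25]. Moreover, our rounded instance has too many item types to count them all within $O(1/\epsilon)$ bits.

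We group the types into *windows*. For most windows the recursion prescribes only two counts and one inner product, whose coefficients are the errors made so far. The errors of different branches then cancel, as in Blackwell's approachability theorem [2]. A pairwise independent choice of the recursion tree makes the cost of the guesses summable over the depth.

To prepare the instance we guess a profit profile, as in [4], and glue equal pieces within a bin, as Hoberg and Rothvoss [13] do for bin packing. Theorem 1.2 rests on a different observation: removing a single item creates enough slack to round the contents of all bins. We combine this with Nederlof's dynamic representative sets [21].

**Organization of the paper.** Section 2 treats instances with few items and contains the main argument. Section 3 proves Theorem 1.2. Section 4 reduces general instances to those of Section 2 and proves Theorem 1.1.

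Throughout, logarithms are binary and $k\ge16$ is a power of two. To *guess* means to try all possibilities in turn and keep the best packing. Items that fit into no bin are deleted, so $p_{max}\le OPT\le np_{max}$, where $p_{max}$ is the largest profit. To *normalize* means to multiply the profits by a guessed power of two so that $k/2<OPT\le k$. There are $O(\log n)$ candidates, all with $p_{max}\le k$. A number is *$k$-round* if it equals $2^j(1+i/k)$ for integers $j$ and $0\le i<k$. Rounding a positive number down to a $k$-round number loses at most a $1/k$ fraction.

## 2 Instances with few items

In this section sizes may be any nonnegative rationals and profits any positive rationals. We count arithmetic operations on them at unit cost.

**Theorem 2.1** *For an instance with at most $N$ items and at most $N$ bins, a packing of profit $(1-O(1/k))OPT$ can be computed deterministically in time $2^{O(k+\log^7N)}$ and space $poly(N,k)$.*

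We normalize and put $L=\lceil\log N\rceil$. We delete the items with profit below $2^{-L}$ and round the other profits down to $k$-round numbers. This loses at most 2. It now suffices to reach profit $OPT-O(1)$. The following standard fact is used several times.

**Lemma 2.2** *Consider finitely many divisible demands and supplies, each located at some height. A demand can be served from supplies at the same or a greater height. Suppose that, for every $z$, the demand at heights $\ge z$ exceeds the supply at heights $\ge z$ by at most $E\ge0$. Then all but $E$ of the demand can be served, and integrally so if all amounts are integers.*

**Proof:** Serve the demands greedily by decreasing height. If $z$ is the lowest height with unserved demand, then all supply at heights $\ge z$ has gone to demands at heights $\ge z$. □

### 2.1 Items as rectangles

The *level* of an item $a$ is the least integer $\ell\ge0$ with $profit(a)\ge2^{-\ell}$. The item has *width* $2^{-\ell}$, *height* $2^\ell size(a)$ and *value* $2^\ell profit(a)$. Values are $k$-round and lie in $[1,k]$. At levels $\ell\ge1$ they are below 2. When a level $\ell$ is under discussion, we write $q=\ell+1$.

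Fix an optimum packing. Its items have total width at most $k$. Let $u_v$ be the total width of its items of value $v$, rounded up to an integer. Only the $k$ values below 2 are affected by this rounding, so $\sum_vu_v\le2k$. For the $k$ values in $[2^j,2^{j+1})$, the sum is at most $2k/2^j$. Hence we can guess $(u_v)$ among at most
$$\prod_{j=0}^{\log k}\binom{k+2k/2^j}{2k/2^j}\le\prod_{j\ge0}(6\cdot2^j)^{2k/2^j}=2^{O(k)}$$
vectors.

List the items of value $v$ and level at least $\ell$ by increasing height. Let $Y_\ell(v)$ be the shortest initial segment of width at least $u_v$, or the whole list if there is none. Its width is at most $2u_v$. Thus $Y_\ell=\bigcup_vY_\ell(v)$ has width at most $4k$.

Next we define sets of heights $Z_0\subseteq\dots\subseteq Z_L$, starting from $Z_{-1}=\emptyset$. Place the items of $Y_\ell$ side by side in order of increasing height, on half-open intervals starting at 0. The set $Z_\ell$ consists of $Z_{\ell-1}$, the heights of the items that cover a multiple of $1/q^2$, and the largest height in $Y_\ell$. It has three properties:

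- $|Z_\ell|\le5kq^3$.
- $Z_\ell$ contains the smallest and the largest height in $Y_\ell$.
- The items of $Y_\ell$ with height strictly between two consecutive elements of $Z_\ell$ have total width less than $1/q^2$.

### 2.2 A vector formulation

A *slot* of level $\ell$ and height $z$ has width $2^{-\ell}$ and size $z2^{-\ell}$. We use integer vectors with one *row* $(\ell,z)$ for each $0\le\ell\le L$ and $z\in Z_\ell$. A positive entry *supplies* slots, and a negative entry *takes* slots. There are three kinds of *players*, each of which chooses one vector as its *move*.

- A **bin** $b$ supplies slots of total size at most $c(b)$. In each row of level $\ell\ge1$ it supplies at most one slot.
- An **item** $a$ of level $\ell$ either does nothing, or takes one slot $(\ell,z)$ with $z$ at least its height and earns $profit(a)$.
- A **cutter** either does nothing, or takes one slot and discards it, or takes a slot $(\ell,z)$ with $\ell<L$ and supplies two slots $(\ell+1,z)$. There are at least $k2^{L+1}$ cutters.

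A *play* consists of one move for each player.

**Lemma 2.3** *There is a play of profit $OPT-O(1)$ whose moves sum to zero and in which at most $k2^\ell$ slots of level $\ell$ are supplied, for each $\ell$.*

**Proof:** A *filling* of a collection of slots assigns vertical slices of items to slots. No item is used beyond its width. A slot of level $\ell$ and height $z$ receives slices of total width at most $2^{-\ell}$, from items of level at least $\ell$ and height at most $z$. A slice earns its width times its value. Initially each item of the optimum packing fills its own slot, of the same level and height, in its bin.

In a first phase we process $\ell=L,\dots,0$ with the three steps below. They never increase the total width of the slots, their total size in a bin, or the packed width of any value.

*(a) Exchange.* Suppose a slot of level $\ell$ contains a slice of value $v$ from outside $Y_\ell(v)$. Then $Y_\ell(v)$ has width at least $u_v$. The packed width of value $v$ is at most $u_v$. So the unpacked width in $Y_\ell(v)$ is at least the packed width of value $v$ outside it. We can therefore replace all such slices by slices from $Y_\ell(v)$, which are no higher. Now the slots of level $\ell$ contain only slices from $Y_\ell$.

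*(b) Round.* Delete the empty slots of level $\ell$. Lower each other slot of level $\ell$ to the largest element of $Z_\ell$ not above its height. The slices that stick out of slots lowered to $z$ have heights strictly between $z$ and its successor in $Z_\ell$. So their total width $w_z$ is less than $1/q^2$, and none of them belongs to an item of level 0. Removing them frees width $w_z$ at height $z$. By Lemma 2.2, all removed slices can be reinserted except for total width $\max_zw_z$. This loses at most $2/q^2$.

*(c) Glue.* If $\ell\ge1$, then as long as a bin has two slots of level $\ell$ and equal height, merge them into one slot of level $\ell-1$.

The slots of each bin now form a legal move, and the total width of all slots is at most $k$.

In a second phase we process $\ell=0,\dots,L$. When we reach $\ell$, no slots of a smaller level remain. Order the slots of level $\ell$ by decreasing height. Let $2^{-\ell}F_i$ be the width occupied by items of level exactly $\ell$ in the first $i$ slots. *Reserve* slot $i$ if $\lceil F_i\rceil>\lceil F_{i-1}\rceil$. Then exactly $\lceil F_i\rceil$ of the first $i$ slots are reserved.

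By Lemma 2.2, all slices of items of level $\ell$ can be moved into reserved slots. The other slices in slots of level $\ell$ can be moved into unreserved slots, except for width $2^{-\ell}$. This loses at most $2\cdot2^{-\ell}$. The items of level $\ell$ are now fractionally matched to the reserved slots, so there is an integral matching with at least the same profit. The matched items take their slots. If $\ell<L$, a cutter splits each unreserved slot, and its content is divided evenly between the two halves. Cutters discard all remaining slots of level $\ell$.

Every supplied slot is taken exactly once. The total width never exceeds $k$, so at most $k2^\ell$ slots of level $\ell$ occur, and there are enough cutters. The loss is at most $\sum_\ell(2/q^2+2^{1-\ell})=O(1)$. □

We fix such a play and call it the *reference play*. The algorithm will not find it, but a weaker property suffices. A play with sum $x$ is *balanced* if $x$ vanishes on level 0 and
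$$\Big|\sum_{z'\ge z}x(\ell,z')\Big|\le2^\ell/q^2\qquad\text{for all rows }(\ell,z).$$

**Lemma 2.4** *A balanced play can be converted in polynomial time into a packing, with a profit loss of at most 2.*

**Proof:** In each level, match the players that take a slot to supplied slots of at least the requested height. By Lemma 2.2, at most $2^\ell/q^2$ of them stay unmatched, and none in level 0. Make each matched player a child of the supplier of its slot. This defines a forest.

By induction, the items in the subtree of a player taking $(\ell,z)$ have total width at most $2^{-\ell}$ and heights at most $z$. Hence the items below a bin fit into it. The items in the subtree of an unmatched player of level $\ell\ge1$ have profit at most $2\cdot2^{-\ell}$. The total loss is at most $\sum_{\ell\ge1}2/q^2<2$. □

### 2.3 Distributing the players

For level $\ell$ define
$$R=q^7,\qquad\Lambda=2^{\ell+1}q^{11},\qquad d_\ell=\lceil\log(48q^{33})\rceil,\qquad P=2^{d_\ell},\qquad W=2\Lambda/P.$$
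Order the rows of level $\ell$ by height and cut them into *windows* of $R$ consecutive rows, the last one possibly shorter. The level has at most $5k/q^4+1$ windows.

Add idle cutters so that there are $2^D$ players, where $D>d_L$ and $D=O(\log(kN))$. Identify both the players and the leaves of a complete binary tree of depth $D$ with the field $GF(2^D)$. For field elements $\alpha\neq0$ and $\beta$, put player $j$ at leaf $\alpha j+\beta$. We identify a node $V$ with the set of players below it.

For a set $J$ of rows, let $x^*_J(V)$ be the sum of the reference moves of $V$, restricted to $J$. Let $load_J(V)$ be the number of slots supplied plus the number of slots taken in $J$ by these moves. The load of all players on level $\ell$ is at most $k2^{\ell+1}$.

Let $\ell_0\ge1$ be a sufficiently large absolute constant. A window $J$ of level $\ell$ is *regular* if $\ell\ge\ell_0$ and every node $V$ of depth $d_\ell$ satisfies
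$$load_J(V)\le W\qquad\text{and}\qquad\|x^*_J(V)\|_2\le\Lambda/P^2.$$

**Lemma 2.5** *There are $\alpha\ne0$ and $\beta$ with the following properties.*

*(i) For each $\ell\ge\ell_0$, the irregular windows of level $\ell$ contain at most $2k/q^4$ rows.*

*(ii) For each level $\ell$ and each inner node of depth $d$, one of its two children has load at most $8k4^\ell2^{-d/4}$ on level $\ell$.*

**Proof:** Choose $\alpha,\beta$ uniformly from the whole field. Then the leaves of the players are uniform and pairwise independent.

At most $k/q^{11}$ windows of level $\ell$ have total load above $\Lambda$, and they contain at most $k/q^4$ rows. Let $J$ be another window of level $\ell\ge\ell_0$. Each player has load at most $R$ on $J$; this is the purpose of gluing. So the squares of the loads of the players sum to at most $R\Lambda$. For any vectors $y_j$ with sum $y$, pairwise independence gives
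$$\mathbb E\sum_{V\text{ of depth }d_\ell}\Big\|\sum_{j\in V}y_j-\frac yP\Big\|_2^2\le\sum_j\|y_j\|_2^2 .$$
Apply this to the reference moves restricted to $J$, whose sum is zero, and to their loads. If no deviation exceeds $\Lambda/P^2$, then $J$ is regular. By Markov's inequality, $J$ is irregular with probability at most $2RP^4/\Lambda$.

Applying Markov's inequality again, such irregular windows contain more than $k/q^4$ rows with probability at most $10q^7RP^4/\Lambda=q^{O(1)}2^{-\ell}$. We fix $\ell_0$ so that these bounds sum to at most $1/4$ over $\ell\ge\ell_0$.

For (ii), multiply the loads of the two children on level $\ell$, and sum over all nodes of depth $d$. The expectation is at most $2^d4^{-(d+1)}(k2^{\ell+1})^2=k^24^\ell2^{-d}$. So (ii) fails for $(\ell,d)$ with probability at most $4^{-\ell}2^{-d/2}/64$. These bounds sum to less than $1/4$. Finally, $\alpha=0$ has probability less than $1/4$. □

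We guess $\alpha$, $\beta$ and the set of regular windows, which takes $O(k+\log(kN))$ bits. A *block* is a regular window or a single row of an irregular window. Level $\ell$ has $O(1+k/q^4)$ blocks. This follows from (i) for $\ell\ge\ell_0$, and from $|Z_\ell|\le5kq^3$ for the constantly many other levels.

### 2.4 How to search in polynomial space?

A *measure* is one of the following additive, integer-valued functions of a set of moves:

- the profit, in units of $2^{-L}/k$;
- the number of slots supplied in a block, or the number of slots taken in a block;
- an inner product $\langle y,x_J\rangle$, where $J$ is a regular window, $y$ is a fixed integer vector, and $x_J$ is the sum of the moves restricted to $J$.

A *request* at a node $V$ of depth $d$ consists of a vector $e$ and a list of measures with prescribed values. The vector $e$ is the sum of the moves already chosen to the left of $V$. At the root, $e=0$ and the list consists of the profit and all block counts.

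The children of $V$ inherit its list. The list is extended by the measure $\langle e_J,\cdot\rangle$ for every regular window $J$ whose level $\ell$ has $d_\ell=d$. The coefficients of a measure never change once it has been introduced.

For a level with $d_\ell\ge d$, let $p^-$ be the number of nodes of depth $d_\ell$ to the left of the subtree of $V$, and let $p^+=p^-+2^{d_\ell-d}$. An *answer* to the request is a choice of moves for $V$ that has the prescribed values and whose sum $x$ satisfies
$$\|e_J+x_J\|_2^2\le3W^2p^+\qquad\text{for all regular }J\text{ with }d_\ell\ge d.\tag{1}$$
Note that $p^+\le P$. Every vector $y$ on a window with $\|y\|_2^2\le3W^2P$ satisfies
$$\|y\|_1\le\sqrt{3RP}\,W=\sqrt{12R/P}\,\Lambda\le2^\ell/q^2.\tag{2}$$

A request is *faithful* if the following three conditions hold.

- The prescribed values are those of the reference moves of $V$.
- $\|e_J\|_2^2\le3W^2p^-$ for all regular $J$ with $d_\ell\ge d$.
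- All coefficients of measures on level $\ell$ are at most $2^\ell$ in absolute value.

By (2), the last condition then also holds for the extended list.

**Lemma 2.6** *At an inner node of depth $d$ we can enumerate, in polynomial space, at most $2^{b_d}$ candidates for the values at its two children. For a faithful request, the reference values are among them. Moreover,*
$$\sum_{d<D}b_d=O(k+\log^3(kN)).$$
*The values at the root can be guessed with the same number of bits.*

**Proof:** Fix a level $\ell$. It has at most three measures per block. Both the number of these measures and the sum of their absolute reference values at any node are at most some $H=O(k4^\ell)$. For $1\le s\le H$, the number of integer vectors with at most $H$ coordinates, $\ell_1$-norm at most $H$ and at most $s$ nonzero entries is at most
$$\sum_{i\le s}2^i\binom Hi^2=2^{O(s\log(2H/s))}.$$

We guess which child satisfies Lemma 2.5(ii) for level $\ell$, and we guess its values on this level. The number of nonzero values is at most three times the number of blocks, and at most three times the load. So we may take $s=\Theta(1+k\sigma)$, where
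$$\sigma=q^{-4}\ \text{ for }d\le16q,\qquad\sigma=2^{-d/8}\ \text{ for }d>16q.$$
In the second case we used $4^\ell\le2^{d/8}$. The guess takes $O(k\sigma(q+d)+\log(kN))$ bits. The terms $k\sigma(q+d)$ sum to $O(k/q^2)$ over all $d$, and hence to $O(k)$ over all $d$ and $\ell$. The other terms sum to $O(\log^3(kN))$.

The values at the other child follow by subtraction. For newly introduced measures we must also guess their totals. This costs as much as the case $d=0$, and for each level it happens at only one depth. The block counts at the root are guessed in the same way. Each profit value takes $O(\log(kN))$ bits. □

The procedure SEARCH handles a request at an inner node by going through the candidates. For each one, it calls itself at the left child with the vector $e$. If this returns moves with sum $x'$, it calls itself at the right child with $e+x'$. If both calls succeed and the combined moves answer the request, it returns them. If no candidate works, it fails. Thus it never asks a child for a second answer to the same request.

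At a leaf, condition (1) is empty because $D>d_L$. For an item or a cutter we try all moves. For a bin the profit is zero, and every other measure depends on one block only. In a single-row block the prescribed count determines the entry. In a regular window we try all at most $2^R$ subsets and keep one of least size with the prescribed values. Then we check the resulting move against the request and the capacity. This finds an answer whenever one exists.

**Lemma 2.7** *SEARCH returns an answer to every faithful request.*

**Proof:** We use induction from the leaves, where the reference move is an answer. Consider an inner node $V$ of depth $d$. The procedure returns only answers, so it suffices to show that the candidate with the reference values succeeds.

For this candidate the request at the left child is faithful, and it receives an answer. Condition (1) for this answer is exactly the second condition of faithfulness at the right child. So the right request is faithful and receives an answer too. The combined moves, with sum $x$, have the reference values for all measures in the extended list. For windows with $d_\ell>d$, condition (1) at $V$ is condition (1) at the right child.

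Let $J$ be a regular window with $d_\ell=d$, so that $p^+=p^-+1$. The two counts of $J$ agree with the reference play, which gives $\|x_J\|_2\le load_J(V)\le W$. The new measure also agrees, which gives
$$\langle e_J,x_J\rangle=\langle e_J,x^*_J(V)\rangle\le\sqrt{3P}\,W\cdot\Lambda/P^2\le W^2.$$
Therefore $\|e_J+x_J\|_2^2\le3W^2p^-+2W^2+W^2=3W^2p^+$. □

We summarize the algorithm.

1. Normalize, round the profits, guess $(u_v)$ and compute the sets $Z_\ell$.
2. Guess $\alpha,\beta$, the regular windows and the values at the root.
3. Run SEARCH at the root.
4. If it returns a balanced play, convert this play by Lemma 2.4.

**Proof of Theorem 2.1:** For the correct guesses, SEARCH returns a play with the reference profit. In each block this play supplies as many slots as it takes. So its sum $x$ vanishes on single-row blocks, which include all of level 0. On a regular window the entries of $x$ add up to zero, and their $\ell_1$-norm is at most $2^\ell/q^2$ by (1) and (2). The rows of one level above a given height cut at most one block. Hence the play is balanced, and we obtain profit $OPT-O(1)$.

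Steps 1 and 2 have $2^{O(k+\log^3(kN))}$ outcomes. Each leads to at most $(D+1)\prod_d2^{b_d+1}$ calls of SEARCH. A leaf costs $2^{(L+1)^7}poly(N,k)$. The total time is $2^{O(k+\log^7N)}$. The recursion has depth $D$, and each call stores only its request, its current candidate and the answers of its children. So the space is polynomial. □

## 3 Instances with few bins

In this section we prove Theorem 1.2. We start with the greedy argument from [14, Section 3].

**Lemma 3.1** *Let $X$ be a set of items of profit at most $\pi$ each, and let $X'\subseteq X$ and $0\le\phi\le1$. If $r$ bins have total free space at least $\phi\cdot size(X')$, then in polynomial time, without knowing $X'$, we can pack items of $X$ with profit at least $\phi\cdot profit(X')-r\pi$ into this space.*

**Proof:** Solve the fractional knapsack problem for $X$ and the total free space. Its value is at least $\phi\cdot profit(X')$. Fill the bins one after another with this solution, and drop the at most $r$ items that are cut. □

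The next lemma creates slack in all bins at the price of one item. The bins are ordered as in the moving-knife procedure of [7].

**Lemma 3.2** *Let $S_1,\dots,S_m$ be disjoint item sets. After deleting at most one item, we can redistribute their items into sets $S'_1,\dots,S'_m$ with the following property. For each $j$ there is a number $\Delta_j\ge0$, either zero or a difference of two item sizes, such that $size(S'_j)\le size(S_j)-\Delta_j$, and the sizes in $S'_j$ are covered by at most $m+1$ intervals $[s,s+\Delta_j]$ whose left ends are item sizes.*

**Proof:** Let $\Delta_j$ be the least length for which $m$ closed intervals cover the sizes in $S_j$. Suppose $\Delta_j>0$. Pick a largest item $a_{j,1}$ of $S_j$. Then repeatedly pick a largest item $a_{j,i+1}$ of $S_j$ with size at most $size(a_{j,i})-\Delta_j$. We obtain at least $m+1$ items, since otherwise $m$ shorter intervals would cover all sizes.

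Order the indices with $\Delta_j>0$ as $j_1,\dots,j_r$, where $j_i$ maximizes $size(a_{j,i+1})$ among the indices $j$ not yet chosen. Remove $a_{j_i,i}$ from $S_{j_i}$. For $i<r$, insert $a_{j_{i+1},i+1}$ in its place. By the choice of $j_i$,
$$size(a_{j_{i+1},i+1})\le size(a_{j_i,i+1})\le size(a_{j_i,i})-\Delta_{j_i}.$$
For $i=r$, the removed item has size at least $\Delta_{j_r}$. So every set shrinks as required. Only $a_{j_1,1}$ is lost, and one further interval covers each inserted item. □

The most profitable items are handled exactly. The method below is Nederlof's [21]. We give the proof because our table entries are positions in a sequence of bins instead of additive weights.

**Lemma 3.3** *Suppose we have $N=h^{O(1)}$ items with integer profits at most $h^{O(1)}$. A most profitable packing of at most $h$ of them into given bins can be computed in time $2^{h+O(\sqrt h\log^2h)}poly(|I|)$.*

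**Proof:** A *position* is a pair (bin index, load) or $\infty$, and positions are ordered lexicographically. Let $next_a$ add item $a$ to the current bin if it fits. Otherwise it starts the first later bin that can hold $a$, or returns $\infty$ if there is none. We set $next_a(\infty)=\infty$. This map is monotone. Define
$$pos(\emptyset)=(1,0),\qquad pos(X)=\min_{a\in X}next_a(pos(X\setminus\{a\})).$$
Then $X$ can be packed if and only if $pos(X)<\infty$.

Let $s=\lceil\sqrt h\rceil$. By guessing cut points in the item list, split it into parts $U_1,\dots,U_s$, each containing at most $s$ items of a best solution. By [20], we can construct a family $\mathcal F_i$ of $2^ss^{O(\log s)}\log N$ subsets of $U_i$, in time polynomial in this number and $N$, with the following property. For any two disjoint subsets of $U_i$ with at most $s$ elements in total, some member contains the first and avoids the second.

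For $\nu\in\{0,\dots,s\}^s$, a *$(\nu,\pi)$-set* has profit $\pi$ and exactly $\nu_i$ items in each $U_i$. We compute positions $T[\nu,\pi,F]$ for all $F=F_1\cup\dots\cup F_s$ with $F_i\in\mathcal F_i$. For $\nu=0$, the entry is $(1,0)$ if $\pi=0$ and $\infty$ otherwise. Entries with $\pi<0$ are $\infty$. For $\nu\ne0$ put
$$T[\nu,\pi,F]=\min_{i,G,a}\ \max_{F'}\ next_a\big(T[\nu-\mathbf 1_i,\ \pi-profit(a),\ F']\big).$$
The minimum ranges over $i$ and $a\in G\subseteq F_i$ with $|G|=\nu_i$. The maximum ranges over the sets $F'$ obtained from $F$ by replacing $F_i$ with a member of $\mathcal F_i$ that contains $G\setminus\{a\}$. We prove two claims by induction on $\sum_i\nu_i$.

(a) *Every $(\nu,\pi)$-set $X\subseteq F$ satisfies $T[\nu,\pi,F]\le pos(X)$.* Choose $a$ attaining the minimum in $pos(X)$, say $a\in U_i$, and let $G=X\cap U_i$. Every admissible $F'$ contains $X\setminus\{a\}$, so induction applies.

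(b) *Let $T[\nu,\pi,F]<\infty$, and let $Y$ be disjoint from $F$ with $|Y\cap U_i|\le s-\nu_i$ for all $i$. Then some $(\nu,\pi)$-set $X$ disjoint from $Y$ satisfies $pos(X)\le T[\nu,\pi,F]$.* Take the minimizing $i,G,a$. Some member of $\mathcal F_i$ contains $G\setminus\{a\}$ and avoids $(Y\cap U_i)\cup\{a\}$. Apply induction to the corresponding $F'$ and to $Y\cup\{a\}$, and add $a$ to the resulting set.

Hence a packable $(\nu,\pi)$-set exists if and only if $T[\nu,\pi,F]$ is finite for some $F$. To find one, delete items one at a time as long as the answer stays positive. Then pack the at most $h$ remaining items with the recurrence for $pos$.

There are $2^{h+O(\sqrt h\log^2h)}$ sets $F$. The cut points, the other indices and the work per entry contribute a factor $2^{O(\sqrt h\log h)}poly(|I|)$. □

Let $h=\lceil1/\epsilon\rceil$, and let $k$ be the least power of two with $k\ge12/\epsilon^2$. Normalize and fix an optimum packing. Guess its $(h+1)$-st largest profit $\theta$, where $\theta=0$ if it has at most $h$ items. An item is *tiny* if its profit is below $1/m$. Any other item is *high* if its profit exceeds $\theta$, and *medium* otherwise. The algorithm has four steps.

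1. Round the profits of high and medium items down to multiples of $1/(km)$. For each rounded profit, keep only the $km$ smallest high items and the $km$ smallest medium items. At most $N=2k^3m^2=h^{O(1)}$ items remain.
2. Let $S$ be the size of the tiny items in the optimum packing. If $S>0$, guess a power of two $S'\in(S/2,S]$. Guess the space of the tiny items in each bin, rounded down to a multiple of $S'/(km)$, and reserve it.
3. Guess the numbers $\Delta_j$ and the intervals that Lemma 3.2 gives for the medium items of the optimum packing. Allow a medium item in bin $j$ only if its size lies in one of the intervals $[s,s+\Delta_j]$ of that bin. Round this size up to the form $s+i\Delta_j/N$ with $0\le i\le N$. By dynamic programming over the medium items, list all attainable combinations of rounded loads and profit, with one assignment for each.
4. For each listed assignment that fits beside the reserved space, add high items by Lemma 3.3. Then add tiny items by Lemma 3.1.

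**Proof of Theorem 1.2:** A packing contains at most $km$ items that are not tiny. So the rounding in step 1 loses at most 1. By exchanging items, we may assume that the packing uses only retained ones. It still has at most $h$ high items.

Lemma 3.2 loses at most $\theta$. Rounding the sizes adds at most $\Delta_j$ to the load of bin $j$, which is covered by the slack. Hence some listed assignment leaves room in every bin for the high items of the packing and for the reserved space. The reserved space is at least $(1-1/k)S$ in total, so the tiny items lose at most 2. Altogether we lose at most
$$\theta+3\le\Big(\frac1{h+1}+\frac6k\Big)OPT\le\Big(\frac\epsilon{1+\epsilon}+\frac{\epsilon^2}2\Big)OPT\le\epsilon\,OPT.$$

A rounded load is determined by $m+1$ counts, each at most $N$, and one integer that is at most $N^2$. So the list has $N^{O(m^2)}$ entries. There are $N^{O(m^2)}poly(|I|)$ guesses. Multiplying by the time in Lemma 3.3 gives the stated bound. □

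## 4 General instances

We now prove Theorem 1.1. Only the $n$ largest bins matter, and they can be selected in time $O(m)$ [3]. So we assume $m\le n$. Let $k$ be the least power of two with
$$k\ge\max\{K/\epsilon,\ \sqrt{\log n}\},$$
where $K$ is a sufficiently large constant. Then $2^{O(k)}\le2^{O(1/\epsilon)}+O(n)$. It suffices to achieve relative error $O(1/k)$ in time $2^{O(k)}+O(n)$ and polynomial space.

### 4.1 Modifying the items and bins

An *item type* is a pair of a size and a profit. We use groups of geometrically growing cardinality. Related groupings of bins appear in [8, 14].

**Lemma 4.1** *In time $2^{O(k)}+O(n)$ and polynomial space we can compute an instance with $\tau=O(k^6)$ item types and $O(k^3)$ distinct capacities, whose optimum is $(1-O(1/k))OPT$. Each of its packings is a packing of the original instance with at least the same profit.*

**Proof:** Delete the items with profit below $p_{max}/(kn)$ and round the other profits down to $k$-round numbers. This loses at most $2\,OPT/k$ and leaves $O(k\log(kn))=O(k^3)$ distinct profits.

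To *group* a sorted list, cut it into $k$ groups of one element, then $k$ groups of two elements, then $k$ groups of four, and so on. The groups of cardinality $2^j$ form *run* $j$. A list has $O(k\log n)=O(k^3)$ groups.

Group the bins in order of decreasing capacity, and lower each capacity to the minimum in its group. To bound the loss, take an optimum packing and empty the two least profitable groups of every complete run. This loses at most a $2/k$ fraction. The contents of run 0 stay in place. In run $j\ge1$, the contents of each group except the first move to the preceding group. The contents of the first group move to two groups of run $j-1$ that receive nothing else. All contents now fit.

For each profit, group its items in order of increasing size, and raise each size to the maximum in its group. An optimum packing may be assumed to use the first $u$ items of this list. Suppose item $u$ lies in run $j$, and put $g=2^j$. For $i\le u-g+1$, the rounded item $i$ fits into the place of item $i+g-1$. We lose $g-1\le u/k$ items.

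It remains to compute the groups. If $n\le2^k$, we simply sort. Otherwise $k<\log n$, and there are $O(\log^2n)$ lists with $O(\log^2n)$ groups each. We use three known facts about the word RAM.

- The leading bit of a word can be found in constant time [12].
- A set whose cardinality is polynomial in the word length supports insertion and selection by rank in constant time [24]. So it can be sorted in linear time.
- The element of a given rank in $t$ sorted arrays of total length at most $n$ can be found in time $O(t\log n)$ [11].

Distribute the items to their lists by the leading bits of their profits. Cut each list into chunks of $\lceil\log^4n\rceil$ elements and sort the chunks, breaking ties by index. Find each group boundary by selection, and locate it in every chunk of its list by binary search. This costs $O(\log^3n)$ per chunk. The total time is $O(n)$. □

From now on we work with this instance, given by types and multiplicities, and we normalize it. A further loss of $O(1)$ is acceptable. The profits now have $O(k^2)$ bits.

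### 4.2 Items with small profit

**Lemma 4.2** *Suppose only the items of profit at most $\theta$ are available, and the bins have $\gamma$ distinct capacities. In time $poly(k,\gamma)$ we can compute a packing, given by bin contents with multiplicities, whose profit is at least $(1-1/k)$ times the optimum minus $2\tau^2\theta$.*

**Proof:** Let item type $t$ have profit $p_t$ and multiplicity $n_t$, and let capacity $i$ occur $m_i$ times. A *configuration* for $i$ is an integer vector $C$ with $0\le C_t\le n_t$ whose items fit into this capacity. Consider the relaxation
$$\max\sum_{i,C}profit(C)\,y_{i,C}\quad\text{s.t.}\quad\sum_Cy_{i,C}=m_i\ \ \forall i,\qquad\sum_{i,C}C_t\,y_{i,C}\le n_t\ \ \forall t,\qquad y\ge0.$$
Its dual constraints are $\mu_i\ge\sum_t(p_t-\lambda_t)C_t$ and $\lambda\ge0$. We separate them with a fully polynomial scheme for bounded knapsack [19] at accuracy $1/(2k)$. A point accepted by this oracle becomes feasible when $\mu$ is divided by $1-1/(2k)$. The ellipsoid method with approximate separation [10, 17] therefore yields polynomially many configurations that support a solution within a factor $1-1/k$ of the optimum. Sizes are used only inside the oracle. We add the empty configurations and compute an optimal basic solution of the restricted program.

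This solution has at most $\gamma+\tau$ positive variables, and at least one for each capacity. Hence at most $2\tau$ variables are fractional. Use $\lfloor y_{i,C}\rfloor$ copies of each configuration. At most $2\tau$ bins remain. For each capacity with remaining bins, average its configurations, weighted by the fractional parts of the $y_{i,C}$. Round this average down in every coordinate and put the result into each remaining bin of that capacity. This is feasible, and each such bin loses at most $\tau$ items. □

### 4.3 Splitting the instance

Fix an optimum packing. For $\theta=k^{-10-2i}$ with $i=1,\dots,\log^2k$, the intervals $(\theta/k^2,\theta]$ are disjoint. We guess one in which the packed items have total profit at most $k/\log^2k$. Put $M=k^2/\theta=2^{O(\log^3k)}$.

In this section an item is *high* if its profit exceeds $\theta$, *tiny* if its profit is at most $1/M$, and *medium* otherwise. Let $B_1$ consist of the $r=\min\{m,M\}$ largest bins. We treat the three kinds of items in turn.

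*High items.* The packing has at most $k/\theta=M/k$ high items. If $m>M$, empty the $M/k$ least profitable bins of $B_1$, which loses at most 1. Move each high item from outside $B_1$ into its own emptied bin. Now all packed high items lie in $B_1$. Let $H$ be their profit.

*Medium items.* We apply linear grouping [9]. For each of the $2\log k$ powers of two $\pi\in(1/M,\theta]$, sort the items in $B_1$ with profit in $(\pi/2,\pi]$ by decreasing size. Cut them into groups of $g=\lceil1/(\pi\log k)\rceil$ items. Drop the first group, and drop the last group if it is incomplete. This loses at most $2g\pi\le4/\log k$ for each $\pi$, and at most 8 in total.

Represent each item of a remaining group by a *placeholder*. It has profit $\pi$ and the size of the first item of its group. The placeholders of a group fit into the places of the preceding group. There are at most $\min\{n,kM\}$ placeholders, and their total profit $Q$ is at most $2k$.

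Each remaining group has profit at least $1/(2\log k)$, so there are at most $2k/\log k$ such groups. The type of the first item determines the placeholders of a group. Hence we can guess all placeholders among $(\tau+1)^{2k/\log k}=2^{O(k)}$ possibilities. We skip guesses with more than $\min\{n,kM\}$ placeholders.

*Tiny items.* Let the tiny items in $B_1$ have size $S$ and profit $\Pi\le k$. Guess the largest $k$-round number $S'\le S$, with $S'=0$ if $S=0$. A positive $S$ lies between $s$ and $ns$ for one of the $\tau$ item sizes $s$, so there are $poly(k)$ candidates. Create $kr$ *grains*, each of size $S'/(kr)$ and profit $1/r$. All but at most $r$ grains fit into the space of the tiny items.

After these guesses the algorithm proceeds as follows.

1. Form the instance $I_1$ with the bins $B_1$, the high items (at most $M$ of each type), the placeholders and the grains. Apply Theorem 2.1 to it.
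2. Keep the packed high items, and remove the placeholders and grains.
3. Form the instance $I_2$ with the remaining capacities of all bins and with all medium and tiny items. Apply Lemma 4.2 to it.

**Lemma 4.3** *For the correct guesses, the resulting packing has profit $OPT-O(1)$.*

**Proof:** By construction, $H+Q+k-1\le OPT(I_1)\le4k$. Suppose step 1 packs high items of profit $H'$, placeholders of profit $Q'$, and a fraction $\phi$ of the grains. Theorem 2.1 gives
$$H'+Q'+\phi k\ge H+Q+k-O(1).\tag{3}$$

We describe a packing of $I_2$. The bins outside $B_1$ are filled as in the modified optimum packing. Each packed placeholder is replaced by the medium item that it represents. The medium items without a packed placeholder have profit at most $Q-Q'$.

The packed grains leave space $\phi S'\ge\phi(1-1/k)S$. Apply Lemma 3.1 to the tiny items that were in $B_1$. It packs profit at least
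$$\phi(1-1/k)\Pi-r/M\ge\Pi-(1-\phi)k-2.$$
Therefore
$$OPT(I_2)\ge OPT-H-(Q-Q')-(1-\phi)k-O(1).$$
With (3) this gives $H'+OPT(I_2)\ge OPT-O(1)$. Step 3 loses at most $1+2\tau^2\theta$, which is $O(1)$ because $\tau=O(k^6)$ and $\theta\le k^{-12}$. □

**Proof of Theorem 1.1:** By Lemmas 4.1 and 4.3, the relative error is $O(1/k)$. This is at most $\epsilon$ for a suitable $K$.

There are $2^{O(k)}$ guesses. The instance $I_1$ has at most
$$N=\min\{(k+2)n,\ (\tau+2k)M\}$$
items and bins. Since $\log N=O(\log^3k)$, step 1 takes time $2^{O(k+\log^{21}k)}=2^{O(k)}$. Since $N\le(k+2)n$, it takes space $poly(n,k)$. The instance $I_2$ has at most $\min\{m,\ M+O(k^3)\}$ distinct capacities, so the same two bounds hold for step 3. Every number that occurs occupies $poly(k)$ words, so the cost of arithmetic does not change these bounds.

We keep only the best packing found so far, in its description by multiplicities, and expand it once at the end. Including the preprocessing, the total time is $2^{O(k)}+O(n+m)=2^{O(1/\epsilon)}+O(n+m)$, and the space is $poly(n,m,1/\epsilon)$. □
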